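# How Often Is a Confounded Coefficient Stable? Worst-Case Null Laws for the Selection of Background Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Minorics and Janzing (2022) infer that $X$ causes $Y$ when its regression coefficient changes little across selections of background variables, as measured by a statistic $\mathcal V$. We ask how often confounding alone makes $\mathcal V$ small when the background effects are symmetric and the covariance of the regressors is arbitrary. The answer is combinatorial. Let $\tau$ be the largest number such that any $\tau$ features appear together in some regression. As $v\to0$, the worst-case null probability of $\mathcal V\le v$ has order $v^{\tau/2}$ under spherical symmetry, and it tends to $2^{-\tau}$ under sign symmetry. For random selection we find the sharp tail exponents at every selection rate. When features are selected by fair coin flips in $m$ regressions, $2(m\mathcal V+1)/(m+1)$ is itself a valid p-value, in every dimension and in finite samples. We also determine how often all $m$ coefficients err in the same direction. The exponent has a phase transition at selection rate one half.

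## 1 Introduction

Empirical studies often defend a regression coefficient by showing that it survives changes of the control variables. Chen, Minorics and Janzing (2022), henceforth CMJ, turned this habit into a test. In their scenario $Y=\beta^\top X+\gamma^\top W+N_y$, the background effects $\gamma$ have a spherically symmetric prior, and each of $m$ datasets records a subset $S_j$ of the background features $W$. Their statistic $\mathcal V\in[0,1]$ measures the relative spread of the $m$ coefficients of $X$. Small values count as evidence against $\beta=0$.

How small is small enough? CMJ point out that the null law of $\mathcal V$ depends on the unknown covariance of $(X,W)$, and they calibrate it with $M$ permutations of estimated residuals. Their bound on the type I error contains the term $\sqrt M\|\mathbf W(\gamma-\hat\gamma)\|/(2\sigma_y)$. It is therefore informative only when the background influence has already been estimated very accurately.

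We consider a different question.

> Suppose that $X$ has no effect on $Y$, and an adversary chooses the distribution of $(X,W)$. How likely is the coefficient to look stable, and how does this depend on which regressions are run?

The regressions may share most of their omitted confounders, so one might expect the adversary always to win. However, a feature contributes nothing to the bias of a regression that includes it. We show that this one constraint determines the worst-case tails. The contributions are the following.

1. For any fixed family of selections, we bound the null law of $\mathcal V$ by an explicit function of the family alone. The bound has the exact order as $v\to0$, under both spherical and sign symmetry (Theorem 4.2).
2. For random selection of a fraction $p$ of the features, the worst-case tail is log-normal under spherical symmetry and a power law under sign symmetry. We find both exponents (Corollary 4.3).
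3. For $p=1/2$, we obtain a p-value and a confidence ball that need no permutations and no estimate of $\gamma$. A variant allows features that are hidden from every dataset at random (Theorem 5.2).
4. The range of $m$ randomly adjusted coefficients misses $\beta$ with worst-case probability $m^{-\nu(p)+o(1)}$, where $\nu(p)=\min\{p/(1-p),\,1/\log_2(1/p)\}$ (Theorem 5.3).

## 2 Related work

**Stability of regression coefficients:** Leamer (1983) proposed reporting the range of a coefficient across specifications, and Young and Holsteen (2017) compare the coefficient with its spread. Altonji et al. (2005) and Oster (2019) relate selection on observables to omitted variable bias through sensitivity parameters. Diegert et al. (2025) evaluate such parameters under random sampling of covariates. Loh and Vansteelandt (2021) extrapolate coefficient movements, in an approach they describe as heuristic. We know of no earlier calibration of the range or spread across control sets that holds for all covariances.

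**Conservative Student tests:** For scalar $X$, $\mathcal V$ is a function of the Student statistic of the $m$ coefficients. Bakirov and Székely (2006) proved that Student's test is conservative at the usual levels for independent Gaussians with unequal variances. Ibragimov and Müller (2010) applied this to group estimates. In our setting, independence is guaranteed when no feature is omitted twice, whereas a typical selection omits most features. Müller and Watson (2021) treat correlated observations relative to a benchmark covariance. We use the same standard reduction as they do, to a quadratic form with one exceptional eigenvalue. The new step is to bound its spectrum by the combinatorics of the selections.

**Random subsamples and random signs:** Hartigan (1969) obtained exact intervals from random subsample means, and Kuchibhotla et al. (2021) use the range of independent estimates. Here the weight of an omitted feature can depend arbitrarily on the whole selection and can change sign, so their arguments do not apply. We combine Hartigan's sign changes with a tournament count, an idea borrowed from the jackknife+ of Barber et al. (2021). Theorem 5.3 is an erasure analogue of the many-player agreement problem of Mossel et al. (2006). For $p\le1/2$ we use their reverse hypercontractive inequality. For $p>1/2$ we use an entropy contraction argument in the spirit of Ahlswede and Gács (1976).

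## 3 Notions and Problem Setup

**Notations.** We write $[q]=\{1,\dots,q\}$, and $\circ$ is the coordinatewise product. On $\mathbb R^m$ we use the normalized inner product $\langle f,g\rangle=\frac1m\sum_jf_jg_j$, so the all-ones vector $\mathbf 1$ has norm one. All other norms are Euclidean. The stability statistic of CMJ is
$$\mathcal V(b_1,\dots,b_m)=1-\frac{\|\frac1m\sum_jb_j\|^2}{\frac1m\sum_j\|b_j\|^2},$$
with $\mathcal V=1$ if all $b_j$ vanish. Throughout, $0<v<1$.

**Problem Setup.** Dataset $j\in[m]$ satisfies
$$\mathbf Y_j=\mathbf X_j\beta+\mathbf W_j\gamma+\mathbf N_j,\qquad \beta\in\mathbb R^d,\quad\gamma\in\mathbb R^q .$$
We condition on the matrices $\mathbf X_j,\mathbf W_j$. They are arbitrary and may differ between datasets, provided that the coefficients below are defined. The vector $\gamma$, the noises $\mathbf N_1,\dots,\mathbf N_m$ and the *design* $(S_1,\dots,S_m)$ are independent.

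Let $\hat\beta_j=L_j(S_j)\mathbf Y_j$ be the least squares coefficient of $X$ given the features in $S_j$. With $C_j(S)=L_j(S)\mathbf W_j$ and $\xi_j=L_j(S_j)\mathbf N_j$, its error is
$$b_j:=\hat\beta_j-\beta=C_j(S_j)\gamma+\xi_j,\qquad\text{where the columns of }C_j(S)\text{ indexed by }S\text{ vanish.}\tag{1}$$
Population regressions have the same form with $\xi_j=0$, and we include them. Our upper bounds use only (1) and one of the following assumptions.

**Assumption 3.1.**

- **(G)** Either $\gamma$ is spherically symmetric and all $\xi_j=0$, as in the main theorem of CMJ, or $\gamma$ has independent centered Gaussian coordinates with arbitrary variances and each $\mathbf N_j$ is centered Gaussian.
- **(S)** The law of $\gamma$ is invariant under sign changes of its coordinates, and each $\mathbf N_j$ has the same law as $-\mathbf N_j$.

Assumption (G) implies (S). All probabilities include the randomness of $\gamma$. All our lower bounds use population regressions with a single covariance shared by the datasets, within the structural model of CMJ.

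A single dataset with independent symmetric noise entries also fits (S). One regards the row indicators as further features whose coefficients are the noise entries. Selecting such a feature deletes its row.

## 4 The null law of the stability statistic under arbitrary covariances

We first explain why a limit value of $\mathcal V$ cannot calibrate the test, and then introduce the quantity that can. The appendices contain the proofs.

**The problem of a random null limit:** Theorem 4.3 of CMJ states that under the null $\mathcal V$ tends to a positive constant as $q\to\infty$. This fails in general. Take $d=1$, isotropic Gaussian $\gamma$, one latent factor with equal loadings $q^{-1/2}$ on the features, and unit noise variances. Let $S_1,S_2$ be the two halves of $[q]$. Then $\hat\beta_1,\hat\beta_2$ are i.i.d. centered Gaussians, and $\mathcal V$ has the arcsine law for every even $q$. We therefore study the lower tail.

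Fix a design with $S_j\subsetneq[q]$, and let $d=1$ and $\beta=0$. Let $F_G(v)$ and $F_S(v)$ be the suprema of $\mathbb P(\mathcal V\le v)$ over all models satisfying (G) and (S), respectively.

**Definition 4.1 (Covering profile).** Put
$$p_t=\min_{T\subseteq[q],\,|T|\le t}\frac{\#\{j:T\subseteq S_j\}}m,\qquad \tau=\max\{t:p_t>0\}.$$
We call $\tau$ the *covering strength* of the design.

**Stability is calibrated by covering:** For $p_t>v$, define the odds ratio $\kappa_t=\frac{p_t(1-v)}{(1-p_t)v}$, and let
$$B(v)=\frac2\pi\int_0^{\pi/2}\Big(1+\sum_{t\ge1:\,p_t>v}\frac{\kappa_1\cdots\kappa_t}{\sin^{2t}\theta}\Big)^{-1/2}d\theta .$$

**Theorem 4.2.** *For every design the following hold.*

*(a) There is $c_\tau>0$, depending only on $\tau$, such that*
$$c_\tau v^{\tau/2}\le F_G(v)\le B(v)\le\prod_{t\ge1:\,p_t>v}\sqrt{v/p_t}.$$
*In particular, $F_G(v)\asymp v^{\tau/2}$ as $v\to0$.*

*(b) For every $t\ge1$,*
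$$F_S(v)\le2^{-t}+2^{t+1}\exp\big(-\tfrac1{14}\sqrt{p_t/v}\big).$$
*For every $t\ge0$ and $v>p_{t+1}$, we have $F_S(v)\ge2^{-t}$. In particular, $\lim_{v\to0}F_S(v)=2^{-\tau}$.*

*(c) For every $d>1$, the upper bounds hold after multiplication by $3.2$.*

The order $v^{\tau/2}$ is that of a Student statistic with $\tau$ degrees of freedom. Thus each unit of covering strength supplies one degree of freedom under (G), and one bit of evidence under (S). The numbers of regressions, features and latent factors play no further role.

Under (G), $B(\mathcal V)$ is a valid p-value that requires only the coefficients and the design. As a check, suppose that no feature is omitted twice and $v<1/m$. Then $p_t=1-t/m$ for $t\le m$, and $B(v)$ is exactly the Student tail, in agreement with Bakirov and Székely.

**Random selection:** CMJ draw the selections uniformly among sets of size $k$. As $m\to\infty$ in a fixed population, this becomes the design consisting of all such sets.

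**Corollary 4.3.** *For this design, let $q\to\infty$ with $k/q\to p\in(0,1)$, and then let $v\to0$. For both the upper and the lower limit in $q$,*
$$F_G(v)=\exp\Big(-(1+o(1))\frac{\log^2(1/v)}{4\log(1/p)}\Big),\qquad F_S(v)=v^{1/\log_2(1/p)+o(1)} .$$

**The problem of features that are never observed:** If some feature belongs to no selection, then $\tau=0$ and $F_G\equiv1$, because the adversary can make that feature the only confounder. Some restriction on hidden features is therefore necessary.

One possibility is to bound their share. Suppose their columns account for at most a fraction $\eta<1$ of $\sum_j\|C_j(S_j)\|^2$. Let $\bar p<1$ be the smallest inclusion frequency among the observed features. Then the upper bound in (a) holds with $p_1=(1-\eta)\bar p$ and $p_2=0$ (Appendix B.4). Another possibility, that features are hidden at random, is treated next.

## 5 Testing for causal influence without permutations

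When the design is random in a suitable way, the calibration becomes very simple.

**Definition 5.1.** A random design is *balanced* if there are exchangeable random vectors $\varepsilon_0,\dots,\varepsilon_m\in\{\pm1\}^q$ with $S_j=\{i:\varepsilon_{ji}=\varepsilon_{0i}\}$.

There are two main examples.

- *Fair coins.* Each feature enters each regression independently with probability $1/2$. Here the $\varepsilon_j$ are independent and uniform.
- *A hidden block.* Features are assigned independently and uniformly to blocks $H_0,\dots,H_m$, and regression $j$ omits $H_0\cup H_j$. Here $\varepsilon_j$ equals $-1$ exactly on $H_j$. The block $H_0$ is never observed.

> **Algorithm 1 (Stability test)**
>
> **input:** an odd number $m$ of datasets with a balanced design.
>
> Compute $\hat\beta_1,\dots,\hat\beta_m$ and their statistic $\mathcal V$.
>
> **output:** the p-value $\min\{1,\ 2(m\mathcal V+1)/(m+1)\}$.

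**Theorem 5.2.** *Assume (S), a balanced design and odd $m$. Then, for every $d$ and $q$,*
$$\mathbb P\big(\mathcal V(b_1,\dots,b_m)\le v\big)\le\frac{2(mv+1)}{m+1}.$$
*The factor $2$ cannot be reduced, even for fair coins, $d=1$ and $m\to\infty$.*

Hence Algorithm 1 controls the type I error. To obtain a confidence set, let $\bar\beta$ be the mean of the coefficients and $s^2=\frac1m\sum_j\|\hat\beta_j-\bar\beta\|^2$. Then $\mathcal V(b_1,\dots,b_m)=s^2/(s^2+\|\bar\beta-\beta\|^2)$. Each of our tail bounds at $v$ therefore bounds the probability that $\beta$ lies outside the ball with center $\bar\beta$ and radius $s\sqrt{(1-v)/v}$.

For $\beta\ne0$ we have $\mathcal V(\hat\beta_1,\dots,\hat\beta_m)\le\frac1m\sum_j\|b_j\|^2/\|\beta\|^2$. A test with a fixed positive threshold thus has power tending to one whenever the errors vanish relative to $\|\beta\|$. This is the regime studied by CMJ.

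Suppose now that nature hides each feature independently with a known probability $h\le1/(m+1)$. The analyst can randomly enlarge the hidden set to $H_0$ and use the second design. This attains levels down to about $2h$. No threshold for $\mathcal V$ attains a level below $h$, since a single confounder is hidden with probability $h$.

**Agreement in sign:** A common informal criterion is that all specifications give the same sign. Let $d=1$, and let each feature enter each regression independently with probability $p\in(0,1)$. Define
$$A_m(p)=\sup\ \mathbb P\big(\beta\notin[\min_j\hat\beta_j,\ \max_j\hat\beta_j]\big),$$
where the supremum is over all $q$ and all models.

**Theorem 5.3.** *Under either (G) or (S), $A_m(1/2)=2/(m+1)$ for every $m$. For fixed $p$ and $m\to\infty$,*
$$A_m(p)=m^{-\nu(p)+o(1)},\qquad \nu(p)=\begin{cases}p/(1-p),&p\le1/2,\\ 1/\log_2(1/p),&p\ge1/2.\end{cases}$$
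*For $p\le1/2$ we also have $A_m(p)\le2(2/m)^{\nu(p)}$ for every $m$.*

The two regimes have different worst cases. Below one half, the exponent is attained by many weak confounders whose effects happen to add up. Above one half, it is attained by order $\log m$ confounders of equal sign that no regression contains together.

## 6 Numerical examples

The following 95% confidence sets are computed from the formulas above. They involve no simulation and hold for every covariance.

| Design | Assumption | Confidence set |
|---|---|---|
| 10 selections that partition the features | (G), $d=1$ | $\bar\beta\pm38.2\,s$ |
| All selections of size $q/2$, $q$ large | (G), $d=1$ | $\bar\beta\pm4s$ |
| 999 fair-coin selections | (S), any $d$ | ball of radius $6.4\,s$ |
| 39 fair-coin selections | (S), $d=1$ | $[\min_j\hat\beta_j,\max_j\hat\beta_j]$ |

In the first row, $B(v)=\frac2\pi\arctan\kappa_1^{-1/2}$. In the second, $v=1/17$ makes the integrand of $B$ smaller than $0.045$.

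The main comparison of CMJ uses $m=q=1000$ and $k=10$. These selections cover at most $45{,}000$ of the $499{,}500$ pairs of features, so $\tau\le1$. In the worst case, their thousand regressions carry at most one degree of freedom.

## 7 Conclusions and discussions

Under symmetric background effects, coefficient stability can be calibrated without modelling the dependence among the regressors. Its worst-case value as evidence is governed by which sets of features have been controlled for together. Covering strength $t$ requires at least $(q/k)^t$ selections of size $k$, so larger selections are worth far more than additional ones.

The guarantees average over the signs or direction of $\gamma$. They do not cover background effects with a systematic sign, or mediators and colliders among the features. For general designs we have found the sharp order of $F_G$, but not its leading constant.

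## A The spectrum of the rejection region

**Lemma A.1.** *Let $c_1,\dots,c_n\in\mathbb R^m$, and suppose that any $t$ of them vanish together on at least $p_tm$ coordinates, where $1>p_1\ge p_2\ge\cdots$. Put $b(x)=\sum_ix_ic_i$, and suppose that $\mathcal V(b(x))<v$ for some $x$. Then there are an orthonormal basis $e_0,\dots,e_{n-1}$ of $\mathbb R^n$ and numbers $\mu_1\ge\dots\ge\mu_{n-1}\ge0$ such that*
$$\mathcal V(b(x))<v\iff\sum_{l\ge1}\mu_l(e_l^\top x)^2<(e_0^\top x)^2.\tag{2}$$
*The elementary symmetric polynomials $r_t$ of the $\mu_l$, with $r_0=1$, satisfy*
$$r_t\ge\kappa_tr_{t-1}\qquad\text{whenever }p_t>v.\tag{3}$$

*Proof.* Let $G$ be the Gram matrix of the $c_i$, let $u_i=\langle c_i,\mathbf 1\rangle$, and put $H=G-uu^\top\succeq0$. Then $\mathcal V(b(x))<v$ if and only if $x^\top Qx<0$, where
$$Q=H-\frac v{1-v}uu^\top .$$
The matrix $Q$ has exactly one negative eigenvalue. Rescale all $c_i$ by a common factor so that it equals $-1$. This gives (2).

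Fix $t$ with $p_t>v$. We may assume $t\le n$, since otherwise both sides of (3) vanish. For $|T|=t$, compute the Gram determinant of $(\mathbf 1,(c_i)_{i\in T})$ in two ways:
$$\det H_{TT}=\det G_{TT}\cdot\operatorname{dist}^2\big(\mathbf 1,\operatorname{span}\{c_i:i\in T\}\big)\ge p_t\det G_{TT}.$$
The inequality holds because every vector in the span vanishes on the common zeros. Write $\wedge^t$ for the matrix of all $t\times t$ minors. Summing over $T$ gives
$$\operatorname{tr}\wedge^tH\ge p_t\operatorname{tr}\wedge^tG.\tag{4}$$

Minors are affine in the size of a rank-one perturbation. Hence $\wedge^t(H+zuu^\top)=\wedge^tH+zD_0$ for some $D_0$. This matrix is positive semidefinite for all $z\ge0$, so $D_0\succeq0$. With $D=\frac v{1-v}D_0$, we obtain
$$\wedge^tQ=\wedge^tH-D,\qquad \operatorname{tr}\wedge^tH\ge\kappa_t\operatorname{tr}D,$$
where the second statement is (4) rearranged.

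The eigenvalues of $\wedge^tQ$ are the products of $t$ eigenvalues of $Q$. Its positive eigenvalues therefore sum to $r_t$, and its negative eigenvalues sum to $-r_{t-1}$. If $\Pi$ projects onto its negative eigenspace, then
$$r_{t-1}=-\operatorname{tr}(\Pi\wedge^tQ)\le\operatorname{tr}(\Pi D)\le\operatorname{tr}D .$$
Since $\kappa_t>1$,
$$r_t-r_{t-1}=\operatorname{tr}\wedge^tH-\operatorname{tr}D\ge(\kappa_t-1)\operatorname{tr}D\ge(\kappa_t-1)r_{t-1}.\qquad\square$$

## B Proof of Theorem 4.2

The claimed upper bounds are right-continuous in $v$, so it suffices to prove them for the event $\mathcal V<v$.

In the Gaussian case of (G), the error vector has the law of $b(x)$ with $x$ standard Gaussian. There is one column $c_i$ for each feature and one for each $\xi_j$. The spherical case reduces to this because $\mathcal V$ is scale invariant. Under (S), conditionally on all $|\gamma_i|$ and $|\xi_j|$, the same representation holds with $x$ uniform on $\{\pm1\}^n$.

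By (1), the column of feature $i$ vanishes on $\{j:i\in S_j\}$. The column of $\xi_j$ is supported on coordinate $j$, so it vanishes on $\{j':i\in S_{j'}\}$ for any chosen $i\notin S_j$. Thus the columns satisfy the covering hypothesis of Lemma A.1. Either the event is empty, or (2) and (3) hold.

### B.1 The upper bound in (a)

For a standard Gaussian $g$ and $y\ge0$, the formula of Craig (1991) states that
$$\mathbb P(g^2>y)=\frac2\pi\int_0^{\pi/2}e^{-y/(2\sin^2\theta)}d\theta .$$
Apply it to $g=e_0^\top x$ in (2), and integrate out the other coordinates:
$$\mathbb P(\mathcal V<v)=\frac2\pi\int_0^{\pi/2}\prod_l\Big(1+\frac{\mu_l}{\sin^2\theta}\Big)^{-1/2}d\theta=\frac2\pi\int_0^{\pi/2}\Big(\sum_{t\ge0}\frac{r_t}{\sin^{2t}\theta}\Big)^{-1/2}d\theta .$$
By (3), $r_t\ge\kappa_1\cdots\kappa_t$ whenever $p_t>v$. This gives the bound $B(v)$. Keeping only the last term in $B(v)$ and using $\kappa_t\ge p_t/v$ gives the product bound.

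### B.2 The upper bound in (b)

We need a quantitative form of the observation of Odlyzko (1988) that a subspace of codimension $t$ contains at most a fraction $2^{-t}$ of the cube.

**Lemma B.1.** *Suppose the columns $M_i$ of a matrix $M$ satisfy $\sum_i\operatorname{dist}^2(M_i,U)\ge\kappa$ for every subspace $U$ of dimension less than $t$. Let $a>0$ and $N=\lfloor\kappa/(4a^2)\rfloor$. For uniform signs $x$,*
$$\mathbb P(\|Mx\|\le a)\le2^{-t}+2^{t-1}e^{-N/24}.$$

*Proof.* Start with $U=\{0\}$ and perform up to $N$ rounds, stopping when $\dim U=t$. In each round, form a block of unused columns as follows.

- If some unused column has squared distance at least $2a^2$ from $U$, take the first such column alone.
- Otherwise, take unused columns in order until their squared distances from $U$ sum to a value in $[2a^2,4a^2)$.

Reveal the signs in the block up to a common factor. This determines the signed block sum $z$ up to sign. If $\operatorname{dist}(z,U)>a$, call the round a success and add $z$ to $U$.

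A block of the first kind always succeeds, and its column then lies in $U$. A block of the second kind contributes less than $4a^2$ to $\sum_i\operatorname{dist}^2(M_i,U)$ at all later times. Hence enough unused columns remain in each of the $N$ rounds.

Given the past, $Z=\operatorname{dist}^2(z,U)$ satisfies $\mathbb EZ\ge2a^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, the round succeeds with probability at least $1/12$. The probability of fewer than $t$ successes is therefore at most
$$\mathbb P(\operatorname{Bin}(N,1/12)<t)\le2^{t-1}(23/24)^N\le2^{t-1}e^{-N/24}.$$

After $t$ successes, condition on everything except the common signs of the successful blocks. These $t$ signs are independent and uniform. Two different choices of them give values of $Mx$ more than $2a$ apart, as one sees from the last block where they differ. At most one choice has $\|Mx\|\le a$. $\square$

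Now let $\kappa=p_t/v>1$, since otherwise the claimed bound is trivial. Every $t$-subset of indices has its largest element at least $t$, so $r_t\le r_{t-1}\sum_{l\ge t}\mu_l$. By (3), $r_{t-1}>0$ and
$$\sum_{l\ge t}\mu_l\ge\kappa_t\ge\kappa .$$
By the Eckart–Young theorem, $M=\sum_{l\ge1}\sqrt{\mu_l}\,e_le_l^\top$ satisfies the hypothesis of Lemma B.1. Combining (2) with Hoeffding's inequality,
$$\mathbb P(\mathcal V<v)\le\mathbb P(|e_0^\top x|>a)+\mathbb P(\|Mx\|\le a)\le2e^{-a^2/2}+2^{-t}+2^{t-1}e^{-N/24}.$$
Take $a^2=\sqrt\kappa/7$, so that $N\ge7\sqrt\kappa/4-1$. The right side is then at most $2^{-t}+2^{t+1}e^{-\sqrt\kappa/14}$.

### B.3 The lower bounds

Let the $W_i$ be independent with variances $s_i>0$. Fix $T\subseteq[q]$, and let $X=\sum_{i\in T}W_i+N_x$ with independent noise of variance $\sigma^2>0$. The population error is
$$b(S)=\frac{\sum_{i\in T\setminus S}s_i\gamma_i}{\sigma^2+\sum_{i\in T\setminus S}s_i}.\tag{5}$$
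The covariance of $(X,W)$ is positive definite, so it is a positive multiple of the identity plus a Gram matrix. It therefore arises in the latent factor model of CMJ. We use two limits of (5).

- *Average model.* Take $s_i=1$ and $\sigma\to0$. Then $b(S)$ is the mean of $\gamma_i$ over $T\setminus S$.
- *Ordered model.* Take $T=[n]$, $s_i=\epsilon^i$, $\sigma^2=\epsilon^{n+1}$ and $\epsilon\to0$. Then $b(S)=\gamma_{\min(T\setminus S)}$.

In both, $b(S)=0$ if $T\subseteq S$. The set $\{b:\mathcal V(b)<v\}$ is open. By Fatou's lemma, its probability in a limit model is a lower bound for the supremum. We also use the identity
$$\mathcal V(b)=\min_{z\in\mathbb R}\|\mathbf 1-zb\|^2.\tag{6}$$

For (a), choose a set $T$ of size $\tau+1$ contained in no $S_j$, and fix $i_0\in T$. Use the average model with standard Gaussian $\gamma$. With probability at least $c_\tau v^{\tau/2}$, we have $\gamma_{i_0}\in[1,2]$ and $|\gamma_i-\gamma_{i_0}|<\sqrt v$ for all $i\in T$. Taking $z=1/\gamma_{i_0}$ in (6) then gives $\mathcal V<v$. If $\tau=0$, then $\mathcal V=0$ almost surely.

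For (b), choose $T$ attaining $p_{t+1}$, and use the average model with $\gamma$ uniform on $\{\pm1\}^q$. With probability at least $2^{-t}$, $\gamma$ is constant on $T$. Then $b$ vanishes on a fraction $p_{t+1}$ of the coordinates and is a nonzero constant elsewhere, so $\mathcal V=p_{t+1}$. Taking $t=\tau$ in both bounds of (b) gives the limit $2^{-\tau}$.

### B.4 Part (c) and hidden features

Let $\bar b$ and $\hat\Sigma$ be the empirical mean and covariance of $b_1,\dots,b_m\in\mathbb R^d$, and put $R=\frac v{1-v}\bar b\bar b^\top-\hat\Sigma$. If $\mathcal V<v$, then $\operatorname{tr}R>0$. So $R$ has exactly one positive eigenvalue, and it exceeds the sum of the moduli of the others.

Let $a\sim\mathcal N(0,I_d)$ be independent of the errors. The function $y\mapsto\mathbb P(g^2>y)$ is convex, so Jensen's inequality gives
$$\mathbb P_a(a^\top Ra>0)\ge\mathbb P(g^2>1)>1/3.2 .$$
The event $a^\top Ra>0$ says that the scalars $a^\top b_j$ have statistic less than $v$. For fixed $a$ they have the form (1), so the scalar upper bounds apply. This proves (c).

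For the statement on hidden features in Section 4, note that the case $t=1$ of (3) uses only $\operatorname{tr}H\ge p_1\operatorname{tr}G$. Columns of observed features and of noise satisfy $H_{ii}\ge\bar pG_{ii}$, and they carry at least a fraction $1-\eta$ of $\operatorname{tr}G$. Hence the trace inequality holds with $p_1=(1-\eta)\bar p$. $\square$

## C Proof of Corollary 4.3

For $t\le k$ we have $p_t=\prod_{i<t}\frac{k-i}{q-i}\le p^t$, and $p_t\to p^t$ for fixed $t$. Put $\Lambda=\log(1/v)$ and $\lambda=\log(1/p)$, and assume $v<p$.

**Assumption (G).** By Theorem 4.2(a),
$$\limsup_q\log F_G(v)\le-\frac12\sum_{t\ge1}(\Lambda-t\lambda)_+\le-\frac{(\Lambda-\lambda)^2}{4\lambda}.$$

For the lower bound, use the ordered model with standard Gaussian $\gamma$ and $n=\lceil\log(2/v)/\lambda\rceil$. For $2\le t\le n$, put $\delta_t=\sqrt{v/(4np^{t-1})}\le1$. Suppose that $\gamma_1\in[1,2]$ and $|\gamma_t-\gamma_1|\le\delta_t$ for all these $t$. Feature $t$ is the first omitted feature in at most a fraction $p^{t-1}$ of the selections. Hence (6) gives
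$$\mathcal V\le\sum_{t=2}^np^{t-1}\delta_t^2+p^n\le\frac{3v}4.$$
This event has probability at least $c^n\prod_{t=2}^n\delta_t$ for an absolute constant $c>0$. The logarithm of this bound is $-\Lambda^2/(4\lambda)-O(\Lambda\log\Lambda)$.

**Assumption (S).** The lower bound in Theorem 4.2(b), with $t=\lfloor\Lambda/\lambda\rfloor$, gives $F_S(v)\ge v^{1/\log_2(1/p)}$. For the upper bound, take the largest $t$ with $\sqrt{p^t/v}\ge14(2t+1)\log2$. Then $\limsup_qF_S(v)\le2^{1-t}$, and $t=\Lambda/\lambda-O(\log\Lambda)$. $\square$

## D Proof of Theorem 5.2

### D.1 An antisymmetric array

Since $m$ is odd, the edges of the complete graph on $\{0,\dots,m\}$ can be colored with $[m]$ so that every vertex meets each color once. This is a round-robin schedule.

Let the edge $\{j,l\}$ have color $e$. Put $S_{jl}=\{i:\varepsilon_{ji}=\varepsilon_{li}\}$, draw an independent copy $\mathbf N_{jl}=-\mathbf N_{lj}$ of $\mathbf N_e$, and define
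$$b_{jl}=C_e(S_{jl})(\varepsilon_j\circ\gamma)+L_e(S_{jl})\mathbf N_{jl}.$$
Outside $S_{jl}$ we have $\varepsilon_j=-\varepsilon_l$. By (1), $b_{lj}=-b_{jl}$.

Fix $j$ and order its edges by color. By exchangeability, their sets $S_{jl}$ have the joint law of the design. Given all the sign vectors, $\varepsilon_j\circ\gamma$ has the law of $\gamma$. Thus every row $(b_{jl})_{l\ne j}$ has the law of $(b_1,\dots,b_m)$.

### D.2 Few rows can be stable

**Lemma D.1.** *Let $b_{jl}=-b_{lj}\in\mathbb R^d$ for distinct $j,l\in\{0,\dots,m\}$, and let $\mathcal V_j$ be the statistic of row $j$. Then at most $2mv+2$ rows have $\mathcal V_j\le v$.*

*Proof.* Let $J$ be the set of these rows, assumed nonempty. For $j\in J$, the row mean $\bar b_j$ is nonzero. Put $a_j=\bar b_j/(1-\mathcal V_j)$, $\rho_j=\|a_j\|$ and $\rho=\sum_{j\in J}\rho_j$. Expanding the square gives
$$\sum_{l\ne j}\|a_j-b_{jl}\|^2=m\mathcal V_j\rho_j^2 .$$
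For distinct $j,l\in J$, antisymmetry and the Cauchy–Schwarz inequality give
$$\frac{\|a_j-b_{jl}\|^2}{\rho_j}+\frac{\|a_l-b_{lj}\|^2}{\rho_l}\ge\frac{\|a_j+a_l\|^2}{\rho_j+\rho_l}.$$
Sum over unordered pairs. The diagonal terms of the right side would sum to $2\rho$, so
$$mv\rho\ge\frac12\sum_{j,l\in J}\frac{\|a_j+a_l\|^2}{\rho_j+\rho_l}-\rho .$$
The cross terms in this double sum are nonnegative in total, because
$$\sum_{j,l\in J}\frac{a_j^\top a_l}{\rho_j+\rho_l}=\int_0^\infty\Big\|\sum_{j\in J}e^{-z\rho_j}a_j\Big\|^2dz .$$
Also $(\rho_j^2+\rho_l^2)/(\rho_j+\rho_l)\ge(\rho_j+\rho_l)/2$. The double sum is therefore at least $|J|\rho$, and $mv\ge|J|/2-1$. $\square$

Taking expectations gives $(m+1)\mathbb P(\mathcal V\le v)\le2mv+2$.

For sharpness, use fair coins and the average model with $|T|=t$ and $\gamma$ uniform on $\{\pm1\}^q$. With probability $2^{1-t}$, $\gamma$ is constant on $T$, and then $\mathcal V\to2^{-t}$ as $m\to\infty$. Letting $v\downarrow2^{-t}$ shows that the factor $2$ is needed. $\square$

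## E Proof of Theorem 5.3

We prove the upper bounds under (S) and the lower bounds under (G). By symmetry, the probability of missing $\beta$ is twice the probability that all $b_j>0$.

### E.1 Reduction to one dataset

Condition on the $|\gamma_i|$, and let $x\in\{\pm1\}^q$ be the uniform vector of signs. Given $x$, the errors are independent. With $w_j(x)=\mathbb P(b_j\le0\mid x)$, Hölder's inequality gives
$$\mathbb P(\text{all }b_j>0)=\mathbb E\prod_j(1-w_j)\le\max_j\mathbb E(1-w_j)^m .$$
We may therefore assume that all datasets have the same matrices and noise law. Write $w=w_j$.

For $p=1/2$, use the array of Appendix D.1, which now needs no coloring. By antisymmetry, at most one of its $m+1$ rows is entirely positive. Hence $A_m(1/2)\le2/(m+1)$.

For general $p$, a bound $\mathbb P(w\le\delta)\le K\delta^{\nu}$ for all $\delta>0$ implies
$$\mathbb E(1-w)^m\le\int_0^\infty\mathbb P(w\le z/m)e^{-z}dz\le K\,\Gamma(1+\nu)\,m^{-\nu}.\tag{7}$$
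So let $A=\{x:w(x)\le\delta\}$ have uniform measure $\alpha>0$. Put $f(S,x)=\mathbb P(b_1\le0\mid S_1=S,x)$. If $y=-x$ outside $S$, then (1) and the symmetry of the noise give $f(S,x)+f(S,y)\ge1$.

We will construct random triples $(x,y,S)$ with three properties:

- the law is symmetric in $x$ and $y$;
- $x$ is uniform, and $S$ is an independent selection at rate $p$;
- $y=-x$ outside $S$.

For any such triple,
$$\mathbb E\big[f(S,x)1_A(x)1_A(y)\big]\ge\tfrac12\mathbb P(x\in A,\ y\in A).\tag{8}$$

### E.2 The upper bound for $p\le1/2$

Take $y=x$ on $S$. Then the coordinate pairs of $x$ and $-y$ are independent with correlation $\varrho=1-2p\in[0,1)$.

The reverse hypercontractive inequality of Mossel et al. (2006) states that, for $\varrho$-correlated uniform sign vectors $x,x'$ and sets $A,A'$ both of measure $\alpha$,
$$\mathbb P(x\in A,\ x'\in A')\ge\alpha^{2/(1-\varrho)}.$$
With $x'=-y$ and $A'=-A$, the right side of (8) is at least $\alpha^{1/p}/2$. The left side is at most $\delta\alpha$. Thus $\alpha\le(2\delta)^{p/(1-p)}$. Since $\Gamma(1+\nu)\le1$ for $0\le\nu\le1$, (7) gives the stated bound.

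### E.3 The upper bound for $p>1/2$

Put $\epsilon=1-p$ and $\theta=\log_2(1/p)$. Let $x$ and $y$ be independent. If $x_i=y_i$, put $i$ in $S$. Otherwise omit $i$ with probability $2\epsilon$, independently. This triple has the three properties.

By (8), there is a fixed $x\in A$ such that $\mathbb E_{\mathbb Q}f(S,x)\ge1/2$, where $\mathbb Q$ is the law of $(y,S)$ when $y$ is uniform on $A$. Under ordinary selection at rate $p$, the same function has mean at most $\delta$. We compare the two laws one coordinate at a time.

For $u\in[-1,1]$, define the divergences between Bernoulli laws
$$I(u)=\mathrm{KL}\big(\tfrac{1-u}2\,\big\|\,\tfrac12\big),\qquad J(u)=\mathrm{KL}\big(\epsilon(1-u)\,\|\,\epsilon\big).$$
We claim that
$$J\le\theta I.\tag{9}$$
The function $\phi=\theta I-J$ satisfies $\phi(0)=\phi'(0)=\phi(1)=0$. The ratio $J''/I''=\epsilon(1+u)/(p+\epsilon u)$ is strictly increasing, so $\phi''$ changes sign at most once, from positive to negative. Because $\phi(1)=0$, the change occurs at some $u_0\in(0,1)$. On $[-1,u_0]$, $\phi$ is convex with minimum zero. On $[u_0,1]$, it is concave with nonnegative endpoint values. This proves (9).

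Let $z_i=1\{i\notin S\}$, and let $\mathcal F_i$ be generated by $(y_l,z_l)_{l\le i}$. Define $u_i$ by
$$\mathbb Q(y_i\ne x_i\mid\mathcal F_{i-1})=\frac{1-u_i}2,\qquad\text{so that}\qquad \mathbb Q(z_i=1\mid\mathcal F_{i-1})=\epsilon(1-u_i).$$
Let $P$ be the Bernoulli$(\epsilon)$ mass function, and put
$$\ell_i=\log\big(2\,\mathbb Q(y_i\mid\mathcal F_{i-1})\big),\qquad \ell_i'=\log\frac{\mathbb Q(z_i\mid\mathcal F_{i-1})}{P(z_i)}.$$
Given the earlier $y_l$, the earlier $z_l$ carry no information about $y_i$. Since $y$ is uniform on $A$, it follows that $\sum_i\ell_i=\Lambda:=\log(1/\alpha)$ almost surely.

The conditional means of $\ell_i$ and $\ell_i'$ are $I(u_i)$ and $J(u_i)$. Their conditional second moments are bounded functions of $u_i$ that are $O(u_i^2)$ at zero. Since $I(u)\ge u^2/2$, they are at most a constant times $I(u_i)$. Moreover, $\mathbb E_{\mathbb Q}\sum_iI(u_i)=\Lambda$.

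By (9), $\sum_i(\ell'_i-\theta\ell_i)$ is therefore a martingale of variance $O(\Lambda)$ plus a nonpositive drift. Chebyshev's inequality gives a constant $K_p$ such that
$$\mathbb Q\Big(\sum_i\ell_i'\le\theta\Lambda+K_p\sqrt\Lambda\Big)\ge\frac34 .$$

On the support of $\mathbb Q$,
$$e^{-\sum_i\ell'_i}\,\mathbb Q(y,z)=\prod_iP(z_i)\,\mathbb Q(y_i\mid\mathcal F_{i-1},z_i),$$
and the sum of this over $y$ is at most $\prod_iP(z_i)$. Since $0\le f\le1$, we conclude that
$$\delta\ge\mathbb E_{\mathbb Q}\big[f(S,x)e^{-\sum_i\ell_i'}\big]\ge\tfrac14e^{-\theta\Lambda-K_p\sqrt\Lambda}.$$
For every $\nu<1/\theta$ this gives $\alpha\le K_{p,\nu}\delta^\nu$. Now (7) completes the upper bound.

### E.4 The lower bounds

Use (5) with $s_i=1$ and standard Gaussian $\gamma$. Then $b_j$ has the sign of $\sum_{i\in T\setminus S_j}\gamma_i$.

For $p\le1/2$, take $T=[q]$ and let $q\to\infty$ with $m$ fixed. By the central limit theorem, these sums, divided by $\sqrt{q(1-p)}$, converge jointly to
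$$\sqrt{1-p}\,g_0+\sqrt p\,g_j,\qquad j\in[m],$$
with independent standard Gaussians $g_0,\dots,g_m$. For $p=1/2$, all of them are positive with probability $1/(m+1)$. In general, all are positive if $g_0>\sqrt{2\nu(p)\log m}$ and $\min_{j\ge1}g_j>-\sqrt{2\log m}$. This event has probability $m^{-\nu(p)+o(1)}$.

For $p>1/2$, take $|T|=t=\lceil\log(2m)/\log(1/p)\rceil$. With probability at least $1-mp^t\ge1/2$, no selection contains $T$. Independently, $\gamma$ is positive on $T$ with probability $2^{-t}$. If both events occur, all $b_j>0$. This gives a lower bound of order $m^{-1/\log_2(1/p)}$. $\square$
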